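# Lovász–Schrijver is slower than Sherali–Adams for Weighted Independent Set on planar and minor-free graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** An argument of Magen and Moharrami shows that $O_h(1/\epsilon)$ levels of the Sherali–Adams hierarchy approximate Max Independent Set within $1+\epsilon$ on $K_h$-minor-free graphs, with or without vertex weights. We ask whether the Lovász–Schrijver hierarchy LS, or its semidefinite version LS$_+$, achieves the same rate. Without weights it does. With weights we prove that it does not.

Our main result is that for every large fixed $h$, as $\epsilon\to0$, the number of rounds of LS or LS$_+$ needed on weighted $K_h$-minor-free graphs is $(1/\epsilon)^{\Theta(h)}$. The lower bound holds on graphs of tree-width less than $h$, where level $h$ of Sherali–Adams is exact. On weighted planar graphs of maximum degree three, the number of rounds lies between $\Omega(\epsilon^{-2}/\log(1/\epsilon))$ and $O(\epsilon^{-2})$.

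## 1 Introduction

A Lift-and-Project method turns one linear relaxation into a sequence of tighter ones, the $r$-th of which has size $n^{O(r)}$. If the integrality gaps tend to 1 we obtain an approximation scheme, and the rate of convergence is the exponent in its running time.

Magen and Moharrami [20] obtained such a scheme for Max Independent Set on planar and minor-free graphs from the Sherali–Adams (SA) hierarchy. They discard a part of the graph that carries an $\epsilon$ fraction of the LP value and leaves small tree-width. On the remainder SA is exact, by a theorem of Bienstock and Ozbay [8]. With the decomposition of [11], this takes $O_h(1/\epsilon)$ levels on $K_h$-minor-free graphs. The argument is unaffected by nonnegative vertex weights.

SA is one of several Lift-and-Project methods, and we study how much this result depends on choosing it. The best known alternative is due to Lovász and Schrijver [19]. It lifts to products of two variables, projects back, and repeats. Its semidefinite version LS$_+$ is strong on independent sets: one round implies all clique, odd cycle, odd antihole and odd wheel inequalities.

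The table gives the number of rounds for a gap of $1+\epsilon$, where $w$ and $h$ are large constants and $\epsilon\to0$.

| Graphs | SA suffices | LS$_+$ needs | LS suffices |
|---|---|---|---|
| weighted, planar, degree $\le3$ | $O(1/\epsilon)$ | $\Omega(\epsilon^{-2}/\log\frac1\epsilon)$ | $O(\epsilon^{-2})$ |
| weighted, tree-width $\le w$ | $w$ (exact) | $\Omega_w(\epsilon^{-\lfloor w/15\rfloor})$ | $O_w(\epsilon^{-w})$ |
| weighted, $K_h$-minor-free | $O_h(1/\epsilon)$ | $\Omega_h(\epsilon^{-\lfloor (h-2)/15\rfloor})$ | $O_h(\epsilon^{-(h-1)})$ |

Our contribution is the column of lower bounds. The last column follows quickly from known decompositions. For SA the excluded minor affects only a multiplicative constant, whereas for LS$_+$ it must enter the exponent of $1/\epsilon$. Our bound is also uniform in $w$: for some $\epsilon=\Theta(w^{-3})$ it gives $2^{\Omega(w)}$ rounds. Weights are necessary for these lower bounds, since without them $O_h(1/\epsilon)$ rounds of LS suffice.

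**Previous Work:** Bansal, Reichman and Umboh [5] extended the results of [20] on noisy graphs, and Angelidakis et al. [3] used its rounding for stable planar instances. Both papers are concerned with upper bounds.

Much is known about the number of rounds needed to reach the independent set polytope *exactly*. Lipták and Tunçel [17] give graphs of bounded tree-width whose LS rank grows logarithmically, and Au and Tunçel [4] give graphs whose LS$_+$ rank is linear in the number of vertices. Such rank bounds do not control the size of the gap.

Constant gaps are known to survive linearly many rounds of LS$_+$ on expanding instances [9, 1, 22], but there the tree-width is linear as well. For Max Cut, SA converges faster than the linear hierarchy LS [23, 14]. We know of no earlier lower bound superlinear in $1/\epsilon$ for LS or LS$_+$ on a minor-free class. The closest result is combinatorial. Dvořák and Sereni [12] construct weighted graphs of tree-width $w$ that retain tree-depth $\Omega_w(\epsilon^{-w})$ after any $\epsilon$ fraction of the weight is deleted. This limits one method of analysis, but it does not give an integrality gap. For example, LS$_+$ solves every chordal graph in one round.

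**Techniques:** We use a game in which a prover overstates the probability that certain variables of a constraint system equal 1. She must maintain these claims in expectation while variables are queried one at a time. We give a construction that adds one to the tree-width and multiplies the number of queries she survives by order $1/\epsilon$, while the total weight grows only additively. Its nested trees are modelled on those of [12].

We then convert any strategy in the game into an LS$_+$ solution. Each variable is split into random shares, and each constraint is checked in such a way that no pair of vertices reveals the shared values. The masking idea comes from the private circuits of Ishai, Sahai and Wagner [15], and is related to XOR substitution in proof complexity [6]. Our matrices are a Gram matrix plus diagonal blocks, in the spirit of [9, 1]. The planar case also pays for the crossings of a gap instance, as in Marx [21].

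Section 2 contains definitions and Section 3 the upper bounds. Section 4 turns the game into an integrality gap. Section 5 constructs the strategies, first for planar graphs and then for minor-free graphs.

## 2 Preliminaries

**The Lovász–Schrijver Hierarchy.** For a graph $G=(V,E)$, let $\mathrm{STAB}(G)$ be the convex hull of its independent sets, and let
$$\mathrm{LS}^0_+(G)=\{x\in[0,1]^V:\ x_u+x_v\le1\text{ for all }uv\in E\}.$$
For a convex set $P$ put $\mathrm{cone}(P)=\{(s,sx):s\ge0,\ x\in P\}$. A point $x$ lies in $\mathrm{LS}^r_+(G)$ if there is a symmetric positive semidefinite matrix $Y$, indexed by $\{0\}\cup V$, whose columns satisfy
$$Y_0=\mathrm{diag}(Y)=(1,x),\qquad Y_u,\ Y_0-Y_u\in\mathrm{cone}(\mathrm{LS}^{r-1}_+(G))\quad(u\in V).$$
Dropping semidefiniteness throughout defines $\mathrm{LS}^r(G)$.

For weights $\omega\ge0$, let $\alpha_\omega(G)$ be the maximum weight of an independent set. The integrality gap of a relaxation is the maximum of $\omega\cdot x/\alpha_\omega(G)$ over its points. For a class $\mathcal C$, let $R(\mathcal C,\epsilon)$ be the least $r$ such that $\mathrm{LS}^r$ has gap at most $1+\epsilon$ for all $G\in\mathcal C$ and all weights. Define $R_+$ in the same way for LS$_+$. Then $R_+\le R$.

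**Tree-width and tree-depth.** We write $\mathcal T_w$ for the graphs of tree-width at most $w$, $\mathcal M_h$ for the $K_h$-minor-free graphs, and $\mathcal P_3$ for the planar graphs of maximum degree at most three. Recall that $\mathcal T_{h-2}\subseteq\mathcal M_h$.

The tree-depth $\mathrm{td}(G)$ is 0 for the graph with no vertices. It is $1+\min_v\mathrm{td}(G-v)$ for a connected graph, and the maximum over the components otherwise. An $n$-vertex graph in $\mathcal T_w$ has tree-depth at most $(w+1)(1+\log_2n)$.

**Theorem 1** ([12, 13]). *Let $q\ge2$ be an integer. A graph $G$ in one of the following classes has a random vertex set $X$, containing each vertex with probability at most $1/q$, such that $\mathrm{td}(G-X)$ is always at most*

- *$O_w(q^w)$ for $\mathcal T_w$;*
- *$O_h(q^{h-1})$ for $\mathcal M_h$;*
- *$O(q^3\log q)$ for planar graphs;*
- *$O(q^2)$ for $\mathcal P_3$.*

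The first three bounds are [12, Theorem 28], [13, Theorem 9.1] and [12, Corollary 32]. For the last, take the union of the sets from [12, Corollary 10 and Theorem 20], each with parameter $2q$. What remains has tree-width $O(q)$ and components of size $2^{O(q)}$.

## 3 Upper Bounds

**Lemma 1.** *If $x\in\mathrm{LS}^r(G)$ and $\mathrm{td}(G[S])\le r$, then the restriction of $x$ to $S$ lies in $\mathrm{STAB}(G[S])$.*

*Proof.* This is the standard branching argument (cf. [19, 17]), by induction on $r$. For $r=0$ the set $S$ is empty. The polytope of a disjoint union is a product, so we may assume that $G[S]$ is connected. Choose $v$ with $\mathrm{td}(G[S-v])\le r-1$. The identity $Y_0=Y_v+(Y_0-Y_v)$ writes $x$ as a convex combination of points of $\mathrm{LS}^{r-1}(G)$ that are integral at $v$. Each restricts to a point of $\mathrm{STAB}(G[S-v])$, and a point that is 1 at $v$ vanishes on the neighbours of $v$. ∎

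**Theorem 2.** *For $0<\epsilon\le1/2$,*
$$R(\mathcal T_w,\epsilon)=O_w(\epsilon^{-w}),\qquad R(\mathcal M_h,\epsilon)=O_h(\epsilon^{-(h-1)}),\qquad R(\mathcal P_3,\epsilon)=O(\epsilon^{-2}).$$
*For all weighted planar graphs, $O(\epsilon^{-3}\log(1/\epsilon))$ rounds suffice.*

*Proof.* Take $q=1+\lceil1/\epsilon\rceil$ in Theorem 1. Some outcome $X$ carries at most a $1/q$ fraction of $\omega\cdot x$. Lemma 1 applied to $V\setminus X$ gives $(1-1/q)\,\omega\cdot x\le\alpha_\omega(G)$. ∎

With unit weights the rate is linear, even in the presence of noisy edges as in [20].

**Theorem 3.** *Let $0<\epsilon<1$, and let $G$ be an unweighted $n$-vertex graph that becomes $K_h$-minor-free after deleting $d\le n$ edges. After $O_h(1/\epsilon)$ rounds of LS the gap is $1+O_h(\epsilon+d/n)$.*

*Proof.* Delete one end of each of the $d$ edges. Every $s$-vertex subgraph of the rest has a balanced separator of size $O_h(\sqrt s)$ [2]. By [18], deleting at most $\epsilon n$ more vertices leaves components of size $O_h(\epsilon^{-2})$. Separating these recursively shows that they have tree-depth $O_h(1/\epsilon)$. Lemma 1 now gives $\sum_vx_v\le\alpha(G)+\epsilon n+d$. Finally $\alpha(G)=\Omega_h(n)$, because $G$ has average degree $O_h(1)$. ∎

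## 4 From a Query Game to an Integrality Gap

### 4.1 The game

A *system* $\Phi$ consists of Boolean variables, weighted constraints on at most four variables each, and a nonempty set $O$ of variables called *outputs*. Its total constraint weight is $W(\Phi)$. Its tree-width $\mathrm{tw}(\Phi)$ is that of the graph joining variables that share a constraint. We call $\Phi$ *planar* if its variable–constraint incidence graph is planar, every variable is in at most two constraints, and every output is in at most one.

Let $\mathrm{viol}(\sigma)$ be the weight of the constraints violated by an assignment $\sigma$. The system is *$a$-sound* if every $\sigma$ satisfies
$$\frac1{|O|}\sum_{o\in O}\sigma(o)\le a+\mathrm{viol}(\sigma).$$

Fix a *cap* $b\in[0,1]$. A *position* is a pair $(\rho,f)$ in which

- $\rho$ is a partial assignment that extends to an assignment satisfying all constraints;
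- $f\in[0,1]^O$ is a vector of *claims*, with $f_o\le\rho(o)$ if $o$ is assigned and $f_o\le b$ otherwise.

An *answer* to a query of a variable $z$ is a finitely supported random position $(\rho',f')$ such that $\rho'$ extends $\rho$, $\rho'$ assigns $z$, and $\mathsf Ef'=f$. Every position is 0-safe. A position is *$r$-safe* if every query has an answer supported on $(r-1)$-safe positions. The system is *$(b,r)$-safe* if, with cap $b$, the empty assignment with all claims equal to $b$ is an $r$-safe position.

Lowering claims preserves safety, since all later claims can be scaled coordinatewise by the same factors. A strategy may therefore use answers with $\mathsf Ef'\ge f$.

Put $\lambda=0.99$. The rest of this section proves the following.

**Theorem 4.** *There is an absolute constant $C$ with the following property. Let $\Phi$ be $a$-sound and $(b,4r)$-safe, with $\lambda b>a$. Then there is a weighted graph of tree-width at most $\max\{14(\mathrm{tw}(\Phi)+1),C\}$ on which $\mathrm{LS}_+^r$ has gap at least*
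$$1+\frac{\lambda b-a}{C\,(W(\Phi)+1)}.$$
*If $\Phi$ is planar, the same bound on the gap holds for some weighted graph in $\mathcal P_3$.*

### 4.2 Masking the variables

Represent each variable $z$ by seven bits, its *shares*, whose sum over $\mathbb F_2$ is $z$. We use the following fact repeatedly.

(∗) *If the shares of $z$ are uniformly random subject to a prescribed value of $z$, then any six of them are uniform and independent.*

We introduce one *test* for each constraint and one for each output.

- The test of a constraint is the multilinear equation over $\mathbb F_2$ that expresses it. It has the weight of the constraint.
- The test of an output $o$ has weight $1/|O|$ and its own 300 *public bits* $p=(p_1,\dots,p_{300})$. It is the equation $(1+o)(1+\sum_ip_i)=0$.

An output test always passes when $p$ is a unit vector. With $p=0$ it passes only if $o=1$.

The *inputs* of a test $T$ are its public bits and the shares of its variables. In terms of the inputs, $T$ reads $g_1+\dots+g_M=0$, where $M=O(1)$. Each $g_j$ is a monomial containing at most one share of each variable and at most one public bit.

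We check $T$ by a formula $F_T$ of constant size, with at most three literals per clause. Its *private bits* are a $7\times M$ matrix, the prefix sums of every row and column, and the prefix products of the factors of every $g_j$. Its clauses say that the prefixes are computed correctly, that every row sums to 0, and that column $j$ sums to $g_j$. An input extends to a satisfying assignment of $F_T$ exactly when it passes $T$. Given a passing input, we always choose this extension uniformly at random.

**Lemma 2.** *Let $\varphi$ be a Boolean function of $k\le6$ bits of $F_T$. There is a $[0,1]$-valued function $K_\varphi$, of at most $k$ shares of each variable and at most $k$ public bits, that equals $\mathsf E[\varphi\mid\text{input}]$ on every passing input.*

*Proof.* Each of the $k$ bits is an input, a function of one row, or a function of one column $j$ and the factors of $g_j$. At most six rows occur in the second way, so choose a row that does not. The other six rows are independent uniform vectors of even weight, whatever the passing input. Together with $g_j$ they determine column $j$. The law of the $k$ bits therefore depends only on the inputs among them and on the factors of the $g_j$ involved. ∎

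Every assignment to the arguments of $K_\varphi$ extends to a passing input, because a share of each variable is left free. In particular $K_{1-\varphi}=1-K_\varphi$.

### 4.3 The graph

Let $\Psi$ be the union of the formulas $F_T$, together with a *penalty clause* $\neg p_i$ for each public bit. Give each clause the weight of its test.

Every assignment falsifies clauses of weight at least $1-a$. Indeed, let $\sigma$ be the assignment that its shares represent. Each constraint violated by $\sigma$ costs a clause of its test. Each output with $\sigma(o)=0$ costs a clause of its test or a penalty clause. Soundness gives the bound.

We build $G$ from $\Psi$ by the usual reduction, and give each vertex $u$ a Boolean *label* $\varphi_u$.

- Each bit becomes a *ring*, which for now is a single edge whose ends are labelled by the two literals. Each ring vertex has the total weight of the clauses containing the bit.
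- Each clause becomes a clique with one vertex per literal, labelled "this is the first true literal of the clause". This vertex has the weight of the clause and is joined to the ring vertex of the opposite literal.

To bound the tree-width, take a tree decomposition of $\Phi$ and replace each variable by the 14 ring vertices of its shares. For each test, attach a leaf bag of constant size holding all vertices of its bits and clauses. This gives the bound in Theorem 4.

**The planar version.** Let $\Phi$ be planar. Draw each $F_T$ in its own disc, and place the seven shares of a variable side by side next to the at most two discs that use them. Penalty clauses are pendant and need no crossings. The incidence graph of $\Psi$ then has $O(1)$ crossings in each disc and none elsewhere.

Replace each crossing by Lichtenstein's gadget [16]. This is a planar formula, with at most three literals per clause, that has four terminals on its outer face. An assignment of the terminals extends to a satisfying one exactly when opposite terminals agree. Link the gadgets along each edge by equality clauses, and give all new clauses the weight of the test. A failed test still costs a clause in its disc, so the bound $1-a$ persists.

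Fix a satisfying assignment of the gadget for each pair of values crossing it. Then every new bit is a function of at most two bits of $F_T$, and all bits of any one clause are determined by at most three bits of $F_T$. We read labels through this substitution.

Every bit now occurs in $d=O(1)$ clauses. Let its ring be a cycle of length $2\max\{d,2\}$, labelled alternately by the two literals. Attach the occurrences in cyclic order to disjoint pairs of consecutive ring vertices. The resulting graph is in $\mathcal P_3$.

**The integral optimum.** In both versions, let $\Lambda$ be half the total weight of the rings plus the total weight of the clauses. Then $\Lambda=O(W(\Phi)+1)$.

Suppose an independent set contains fewer than half the vertices of some ring. Replace them by all ring vertices of one literal, and remove the conflicting clause vertices. This does not decrease the weight. Some optimal set therefore encodes an assignment, and so
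$$\alpha_\omega(G)\le\Lambda-(1-a).\tag{1}$$

In both versions, each label $\varphi_u$ is a function of at most three bits of one formula $F_{T(u)}$. For a ring vertex of a share, we let $T(u)$ be any test using that share. Labels of adjacent vertices are functions of the bits of a common formula and are never both 1.

### 4.4 The fractional solution

A *state* $S$ consists of

- a position $(\rho,f)$;
- values for the shares of the assigned variables, consistent with $\rho$;
- a set of *closed* tests. A closed test $T$ has all its variables assigned, and comes with a satisfying assignment of $F_T$ that agrees with these shares.

Let $U$ be the distribution on shares in which those not fixed by $S$ are uniform and independent.

For each test $T$ we define a distribution $D_T$ on satisfying assignments of $F_T$. If $T$ is closed, it is the given assignment. If $T$ is open, we proceed as follows.

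1. Give values to the unassigned variables of $T$. For a constraint, use any satisfying values, which exist because $\rho$ extends. For an output, use 1.
2. Draw the shares of these variables uniformly subject to their values.
3. If $T$ tests the output $o$, independently let $p=0$ with probability $\lambda f_o$, and otherwise let $p$ be a uniform unit vector. This passes the test, since $\rho(o)=0$ implies $f_o=0$.
4. Draw the private bits.

For a Boolean function $\varphi$ of $k\le6$ bits of $F_T$, define $\bar\varphi$ as follows. If $T$ is closed, it is the value of $\varphi$. If $T$ is open, it is $K_\varphi$, averaged over $p$ in the case of an output. Thus $\bar\varphi$ reads at most $k$ shares of each variable, and under $D_T$ it is the conditional expectation of $\varphi$ given the shares. It depends on $f$ only for an open output test, and then affinely. By (∗),
$$\mathsf E_{D_T}\varphi=\mathsf E_U\bar\varphi.\tag{2}$$

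Define $x(S)_u=\mathsf E_{D_{T(u)}}\varphi_u$. For a ring vertex of a share, this does not depend on the choice of $T(u)$.

**Lemma 3.** *If the position of $S$ is $4r$-safe, then $x(S)\in\mathrm{LS}^r_+(G)$.*

*Proof.* We use induction on $r$. Adjacent labels are disjoint events under a common $D_T$, which settles $r=0$. For $r\ge1$, put $Y_{00}=1$, $Y_{0u}=Y_{u0}=x(S)_u$, and
$$Y_{uv}=\begin{cases}\mathsf E_{D_T}[\varphi_u\varphi_v]&\text{if }T(u)=T(v)=T,\\ \mathsf E_U[\bar\varphi_u\bar\varphi_v]&\text{if }T(u)\ne T(v).\end{cases}$$
The diagonal is $(1,x(S))$. Subtract from $Y$ the Gram matrix of the functions $1$ and $\bar\varphi_u$ under $U$. What remains is block diagonal. Since $\bar\varphi_u\bar\varphi_v$ reads at most six shares of each variable, (∗) shows that the block of $T$ has entries
$$\mathsf E_{D_T}[\varphi_u\varphi_v-\bar\varphi_u\bar\varphi_v]=\mathsf E_{D_T}[(\varphi_u-\bar\varphi_u)(\varphi_v-\bar\varphi_v)].$$
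Hence $Y$ is positive semidefinite.

Fix $u$ and let $T=T(u)$. Let $y$ be $Y_u$ or $Y_0-Y_u$, and correspondingly let $\psi$ be $\varphi_u$ or $1-\varphi_u$. By (2),
$$y_0=\mathsf E_U\bar\psi,\qquad y_v=\begin{cases}\mathsf E_U\overline{\psi\varphi_v}&\text{if }T(v)=T,\\ \mathsf E_U[\bar\psi\bar\varphi_v]&\text{otherwise.}\end{cases}$$
It suffices to write $y$ as a nonnegative combination of vectors $(1,x(S'))$ for states $S'$ with $4(r-1)$-safe positions. If $T$ is closed, then $y$ is $0$ or $(1,x(S))$ and we are done. Two cases remain.

*$T$ is an open constraint test.* Query its at most four variables. This gives a random $4(r-1)$-safe position $(\rho',f')$ with $\mathsf Ef'=f$. Draw the shares of all newly assigned variables uniformly subject to $\rho'$, draw the private bits of $F_T$, and close $T$. Call the resulting state $S'$, and write $\psi(S')$ for the value of $\psi$ in it. We claim that
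$$y=\mathsf E\big[\psi(S')\,(1,x(S'))\big].$$

Condition on $(\rho',f')$. In coordinate 0, and in the coordinates $v$ with $T(v)=T$, the claim follows from Lemma 2 and (∗). In any other coordinate $v$, the same two facts give the conditional expectation $\mathsf E_U[\bar\psi\bar\varphi'_v]$, where $\bar\varphi_v'$ is $\bar\varphi_v$ computed with $f'$. This is affine in $f'$, so its average is $y_v$.

*$T$ is the open test of an output $o$.* Now $\bar\psi$ also depends on the claims, and different claims may be correlated in an answer. We remove this correlation by reweighting.

Let $\pi_0$ and $\pi_1$ be the expectations of $K_\psi$ under $U$ when $p=0$ and when $p$ is a uniform unit vector, respectively. With $\theta=\lambda f_o$ we have $y_0=\theta\pi_0+(1-\theta)\pi_1$. The function $K_\psi$ reads at most three public bits, and a uniform unit vector vanishes on them with probability at least $\lambda$. Hence $\pi_1\ge\lambda\pi_0$, and so $y_0\ge\lambda\pi_0$. If $\pi_1=0$ then $y_0=0$, and $y=0$ because $0\le y_v\le y_0$. Assume that $\pi_1>0$.

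Query $o$ to obtain $(\rho',f')$, and put
$$\kappa_0=\lambda f'_o,\qquad \kappa_1=(y_0-\kappa_0\pi_0)/\pi_1.$$
Both are nonnegative, and
$$\mathsf E\kappa_0=\theta,\qquad\mathsf E\kappa_1=1-\theta,\qquad\kappa_0\pi_0+\kappa_1\pi_1=y_0.\tag{3}$$
Draw the new shares as before. Obtain $S^0$ by closing $T$ with $p=0$, and $S^1$ by closing it with a uniform unit vector, drawing the private bits in each case. The state $S^0$ is needed only when $\kappa_0>0$, and then $\rho'(o)=1$, so it is legal. We claim that
$$y=\mathsf E\sum_{i=0,1}\kappa_i\,\psi(S^i)\,(1,x(S^i)).$$

Again condition on $(\rho',f')$ and apply Lemma 2 and (∗). Consider first coordinate 0, or a coordinate $v$ for which $T(v)$ is $T$ or a constraint test. The coefficients of $\kappa_0$ and $\kappa_1$ are the expression for that coordinate of $y$, evaluated with $p=0$ and with $p$ a uniform unit vector, respectively. They do not depend on $(\rho',f')$, so the first two equations of (3) prove the claim.

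Now let $T(v)$ test another output. Then $K_\psi$ and $\bar\varphi'_v$ read shares of different variables, so the conditional expectation is
$$(\kappa_0\pi_0+\kappa_1\pi_1)\,\mathsf E_U\bar\varphi'_v=y_0\,\mathsf E_U\bar\varphi'_v.$$
This is affine in $f'$, and its average is $y_0\,\mathsf E_U\bar\varphi_v=y_v$. ∎

*Proof of Theorem 4.* Let $S$ be the state with nothing assigned, no test closed, and all claims equal to $b$. By Lemma 3, $x(S)\in\mathrm{LS}^r_+(G)$.

Each ring contributes half its weight to $\omega\cdot x(S)$. Each clause contributes its weight times the probability that it holds under $D_T$. Only penalty clauses can fail, and each output test has $1-\lambda b$ failures in expectation. Thus $\omega\cdot x(S)=\Lambda-(1-\lambda b)$. Comparing with (1), the gap is at least $1+(\lambda b-a)/\Lambda$. ∎

## 5 Main result: Lower Bounds for LS$_+$

### 5.1 Multiplying the number of queries

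Given a system $\Phi$ with outputs $O$ and positive integers $m,L$, we define a system $\Phi[m,L]$. Take a complete rooted tree of depth $L$ in which each internal node has $m|O|$ children. For a node $v$ at depth $j$ let $\mu(v)=(m|O|)^{-j}$, so that every layer has measure 1.

- Each node $v$ has a variable $z_v$. The outputs are the variables of the leaves. A constraint of weight 1 requires the root variable to be 0.
- Each internal node $v$ has its own copy $\Phi_v$ of $\Phi$, with weights multiplied by $\mu(v)/m$. We call the outputs of this copy *controls*.
- Each control $c$ of $\Phi_v$ has its own *group* of $m$ children $u_1,\dots,u_m$ of $v$, and new variables $e_1,\dots,e_m$. With $e_0=c$, we impose the *chain constraints*
$$e_i+\max\{z_{u_i}-z_v,0\}\le e_{i-1}\qquad(1\le i\le m),$$
each of weight $2\mu(u_i)$. Arithmetic here is over the integers.

If $z_v=1$, all children of $v$ may be 1. If $z_v=0$, a group may contain a single 1, provided that its control is 1.

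**Lemma 4.** *Let $\Phi$ be $a$-sound and $(b,r)$-safe, with $r\ge1$. Put $\gamma_\ell=1-(1-b/m)^\ell$. Then $\Phi[m,L]$*

1. *has weight $1+2L+(L/m)W(\Phi)$ and tree-width at most $\max\{\mathrm{tw}(\Phi)+1,3\}$;*
2. *is $(La/m)$-sound;*
3. *is $(\gamma_\ell,(L-\ell)r)$-safe for every integer $0\le\ell\le L$.*

*Proof.* (1) The weight is obtained by summing over layers. For the tree-width, add $z_v$ to all bags of a decomposition of $\Phi_v$. For each control $c$, attach the path of bags $\{z_v,e_{i-1},e_i,z_{u_i}\}$ to a bag containing $c$. Attach the decomposition for the subtree of $u_i$ to the $i$-th bag of this path.

(2) A violated chain constraint fails by at most 2. Summing along a chain shows that $\sum_i(z_{u_i}-z_v)$ is at most $c$ plus twice the number of violations. Multiply by $\mu(u_i)$, sum over the groups of $v$, and use the soundness of $\Phi$. This gives
$$\sum_{u\text{ child of }v}\mu(u)z_u-\mu(v)z_v\le\frac{\mu(v)a}{m}+\mathrm{viol}_v,$$
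where $\mathrm{viol}_v$ is the violated weight in $\Phi_v$ and in the chains of $v$. Summed over all internal $v$, the left side telescopes to the average of the leaves minus the root variable. The root constraint pays for the latter.

(3) Every subtree can be *filled* with either value: set all its node variables to that value, set all $e_i$ with $i\ge1$ to 0, and satisfy all its copies of $\Phi$. In particular the system is satisfiable. This settles $\ell=L$. It also settles $\ell=0$, where all claims are zero and a full satisfying assignment can be revealed.

Let $0<\ell<L$, and use induction on $L$. Consider a child of the root whose variable is set to 0. Up to weights, its subtree is a copy of $\Phi[m,L-1]$, so it has two strategies:

- strategy A, with claims $\gamma_{\ell-1}$, lasting $(L-\ell)r$ queries;
- strategy B, with claims $\gamma_\ell$, lasting $(L-\ell-1)r$ queries.

Set the root variable to 0. For the first $r$ queries, run the strategy of $\Phi$ on the copy at the root, and let $f_c$ be its current claim on the control $c$. Call a group of the root *waiting* while its control is unassigned. On each leaf below a waiting group we claim
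$$\frac{f_c}{m}+\Big(1-\frac{f_c}{m}\Big)\gamma_{\ell-1}.\tag{4}$$
This equals $\gamma_\ell$ initially. It never exceeds $\gamma_\ell$, because $f_c\le b$ while $c$ is unassigned.

As soon as a control $c$ becomes assigned, we *release* its group. With probability $f_c$, select a uniformly random child $u_i$. This is possible because $f_c>0$ implies $c=1$. Fill its subtree with 1, claim 1 on its leaves, and set $e_1=\dots=e_{i-1}=1$ and $e_i=\dots=e_m=0$. If no child is selected, set $e_1=\dots=e_m=0$. Each unselected child is set to 0 and starts strategy A. The expected claim on each leaf is exactly (4).

The first $r$ queries are handled as follows.

- A query in the copy at the root is passed to the strategy of $\Phi$.
- For a query in a waiting group or below it, we first pass the control of that group to the strategy of $\Phi$. This releases the group.
- If the queried variable is still unassigned, it lies below a child running strategy A, and we pass it there.

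Each query costs at most one query to $\Phi$. The claims are preserved in expectation, since (4) is affine in $f_c$.

At the end of the $r$-th answer, extend the assignment of the copy at the root to a satisfying one. In all groups that were still waiting, set the children and $e_1,\dots,e_m$ to 0, and start strategy B at every child. This can only raise claims. Pass each later query of an unassigned variable to the relevant child. Strategy B lasts for the remaining $(L-\ell-1)r$ queries, and strategy A lasts for the whole game.

Claims on unassigned leaves never exceed $\gamma_\ell$. The partial assignment always extends: the copy at the root and the subtrees running A or B extend separately, and waiting groups can be filled with 0. ∎

### 5.2 Planar Graph Case

We apply Lemma 4 once, to a system obtained from a random formula. Take a random 3-CNF with $k$ clauses and a large constant ratio of clauses to variables. With high probability it has two properties:

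- Every assignment falsifies at least $k/10$ clauses, by the Chernoff and union bounds.
- Every resolution refutation contains a clause with $\Omega(k)$ literals [10, 7].

A decision tree of depth $d$ that finds a falsified clause yields a refutation of width at most $d$. Hence an adversary can answer $\Omega(k)$ adaptive queries without falsifying any clause.

Let $\Phi$ have the variables of this formula and one output $c_j$ per clause. Its constraints are "$c_j=1$ implies clause $j$", each of weight $1/k$. This system is $0.9$-sound. It is also $(1,\Omega(k))$-safe. To see this, follow the adversary and keep all claims at 1. When $c_j$ is queried, ask the adversary for the three variables of clause $j$ and set $c_j=1$. The assignment extends by setting all unassigned outputs to 0.

Put $q=\lceil k/\log k\rceil$, $L=100q$, $\ell=99q$ and $m=100L$. By Lemma 4, $\Phi[m,L]$ has weight $O(L)$, is $a$-sound with $a=0.009$, and is $(b,\Omega(k^2/\log k))$-safe with
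$$b=1-(1-1/m)^\ell\ge0.0099-0.0099^2/2.$$
Thus $\lambda b-a>0.0007$.

It remains to make the system planar. Draw the incidence graph of $\Phi_v$ with straight lines in general position in a box, with the controls on the top side. Place the chains in the same order on a line above the box, and place $z_v$ above that line. Everything below a child $u$ is attached only through $z_u$, and is drawn recursively in a small disc beside its chain constraint. The only crossings are the $O(k^2)$ inside each box. We now make two changes.

*Crossings.* Cut each edge from a variable to a constraint at its crossings. The first segment keeps the variable, each later segment gets a new copy, and the constraint uses the last copy. Each crossing becomes a constraint stating that opposite segments agree. Its weight is the sum of the weights of the two constraints to which the edges lead. The added weight is $O(k^2)\cdot(2/k)\cdot(L/m)=O(k)$.

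*Repeated variables.* If a variable $z$ has $d\ge3$ occurrences, keep one. Attach the other $d-1$, in cyclic order, to the leaves of a balanced binary tree. The edge entering its root carries $z$, and its other edges carry new copies. Each internal node is a constraint equating its three edges, with weight equal to the total weight of the constraints at the leaves below it. Only node variables and variables of the 3-CNF are affected. Their occurrences have total weight $O(L)$, and $d\le mk+1$. The added weight is therefore $O(L\log k)=O(k)$.

Both changes preserve safety, because a copy can be assigned together with its original. Both preserve soundness. Indeed, if the original variables violate an old constraint, then either its new version fails or a new constraint on a route to it fails. Each new constraint has the total weight of the routes through it.

We have obtained a planar system of weight $O(k)$. By Theorem 4, a gap of $1+\Omega(1/k)$ survives $\Omega(k^2/\log k)$ rounds. Taking $k$ to be a small constant multiple of $1/\epsilon$, and recalling Theorem 2, we arrive at

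**Theorem 5.** *On weighted planar graphs of maximum degree three, as $\epsilon\to0$,*
$$\Omega\!\left(\frac{1}{\epsilon^2\log(1/\epsilon)}\right)\le R_+(\mathcal P_3,\epsilon)\le R(\mathcal P_3,\epsilon)\le O\!\left(\frac1{\epsilon^2}\right).$$

### 5.3 Bounded Tree-width and Minor-free Graphs

When $L=m$, Lemma 4 preserves soundness and adds only $2m+1$ to the weight. This allows us to iterate it.

**Theorem 6.** *There are absolute constants $c>0$ and $w_0$ such that for all $w\ge w_0$ and $0<\epsilon\le c/w^3$,*
$$R_+(\mathcal T_w,\epsilon)\ge\left(\frac{c}{w^3\epsilon}\right)^{\lfloor w/15\rfloor}.$$
*Consequently, on weighted $K_h$-minor-free graphs with $h\ge w_0+2$ fixed and $\epsilon\to0$,*
$$\Omega_h\big(\epsilon^{-\lfloor(h-2)/15\rfloor}\big)\le R_+(\mathcal M_h,\epsilon)\le R(\mathcal M_h,\epsilon)\le O_h\big(\epsilon^{-(h-1)}\big).$$

*Proof.* Let $t=\lfloor w/15\rfloor$ and $n=8t$. The system $\Phi_0$ has outputs $z_1,\dots,z_n$, further variables $e_0,\dots,e_n$, and the constraints $e_i+z_i\le e_{i-1}$, each of weight $2/n$. It has weight 2 and tree-width 2. Summing the constraints shows that it is $1/(8t)$-sound. It is $(b_0,1)$-safe for $b_0=1/(2t)$: set the queried variable to 1 and keep all claims.

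Let $q$ be a positive integer, and put $m=4tq$ and $\ell=m-q$. Define
$$\Phi_{i+1}=\Phi_i[m,m],\qquad b_{i+1}=1-(1-b_i/m)^\ell.$$
By Lemma 4, $\Phi_t$ is $1/(8t)$-sound and $(b_t,q^t)$-safe. Its tree-width is at most $t+2$, and its weight is $2+t(2m+1)=O(t^2q)$.

We have $b_{i+1}\le b_i\le1/(2t)$, and therefore
$$b_{i+1}\ge\frac{\ell}{m}b_i-\frac{b_i^2}{2}\ge\Big(1-\frac1{2t}\Big)b_i.$$
It follows that $b_t\ge1/(4t)$ and $\lambda b_t-1/(8t)\ge1/(9t)$.

Theorem 4 now gives a graph of tree-width at most $\max\{14(t+3),C\}$, which is at most $w$ when $w_0$ is large. After $\lfloor q^t/4\rfloor$ rounds its gap is at least $1+c_1/(t^3q)$, for an absolute constant $c_1>0$.

Put $c=c_1/8$, and let $q$ be the largest integer below $c_1/(t^3\epsilon)$. Since $\epsilon\le c/w^3$, we have $q\ge c_1/(2t^3\epsilon)$. The gap exceeds $1+\epsilon$, so
$$R_+(\mathcal T_w,\epsilon)\ge q^t/4\ge(q/4)^t\ge\big(c/(w^3\epsilon)\big)^t.$$
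The second statement follows from $\mathcal T_{h-2}\subseteq\mathcal M_h$ and Theorem 2. ∎

At $\epsilon=c/(2w^3)$ the theorem gives $2^{\Omega(w)}$ rounds of LS$_+$, on weighted graphs where level $w$ of SA is exact.

**Vertex Cover:** The lower bounds of Theorems 5 and 6 hold for weighted Min Vertex Cover as well, with different constants. The operator LS$_+$ commutes with the map $x\mapsto1-x$, so the additive gap $\lambda b-a$ carries over. The graph of Section 4.3 has total weight at most $3\Lambda$, so the multiplicative gap is at least $1+(\lambda b-a)/(3\Lambda)$.

## 6 Discussion

Both hierarchies give approximation schemes on weighted minor-free graphs, but their rates are governed by different parameters. SA keeps a joint distribution on each separator, so small tree-width is enough for it. Lovász–Schrijver passes only marginals from one round to the next, and masking makes these uninformative. In the worst case it then needs a number of rounds polynomially related to the tree-depth bounds of Theorem 1, even with the semidefinite constraint.

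Three questions remain. For tree-width $w$, the exponent of $1/\epsilon$ lies between $\lfloor w/15\rfloor$ and $w$, and we have not tried to optimize the constant. For planar graphs of unbounded degree it lies between 2 and 3. Finally, Theorem 6 requires $\epsilon=O(w^{-3})$, and it would be interesting to know how the number of rounds grows with $w$ when $\epsilon$ is fixed.
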